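# Sharp Approximation Rates for Optimal Transport Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport graph neural networks describe a graph by the Wasserstein discrepancies between its node embeddings and learned prototypes. Chen et al. (2020) proved that sums of sigmoids of these discrepancies are universal on clouds of $n$ points in $\mathbb R^d$, with no bound on the size of the model. We prove a sharp quantitative version for the same function class. A target with modulus of continuity $\omega$ can be approximated uniformly within $\omega(\varepsilon)$ using $O(\varepsilon^{-(nd-1)})$ prototypes and $O(\varepsilon^{-nd})$ sigmoids. This holds on every compact set of clouds, including clouds with repeated points. The number of prototypes is optimal up to a constant, and the number of sigmoids up to one logarithm. Finally, for $d\ge2$, universality fails if the prototypes have fewer than $n$ points.

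## 1 Introduction

A graph neural network (GNN) turns a graph into a cloud of node embeddings, and a readout turns this cloud into a prediction. The OT-GNN model of Chen et al. (2020) builds its readout from optimal transport (OT) costs between the cloud and a collection of prototypes. Its main guarantee is that the functions

$$
g(X)=\sum_{j=1}^m\alpha_j\,\sigma\big(\mathcal W(X,Q_j)+\beta_j\big) \tag{1}
$$

are dense among continuous functions on any compact set of $n$-point clouds. Here $\sigma$ is the logistic sigmoid, $\mathcal W$ is the squared 2-Wasserstein distance, and each prototype $Q_j$ has $n$ points.

The proof uses Hahn–Banach duality, after Cybenko (1989), so it does not tell us how many prototypes are needed. This number matters, since each prototype costs one OT computation per input. Later work gives rates when a deep network or a min–max formula combines the distances (Siegel et al. 2026; Hong et al. 2026). Those results do not cover (1), where each unit sees a single distance.

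The Euclidean theory of radial functions does not cover it either. That theory expresses polynomials through cancellations between many large terms. But $\mathcal W(\cdot,Q)$ has kinks where the optimal matching changes. The kinks move with $Q$ and break the cancellations. Moreover, if the points of $Q$ are distinct, every cloud with a repeated point lies on a kink.

We resolve this with small clusters of prototypes. The terms of a cluster cancel on one ball and are individually negligible outside it. Near clouds with repeated points, we use prototypes with the same repetitions.

**Our contributions.** First, we prove a uniform approximation rate for (1), in prototypes and units simultaneously. Second, we show that the rate in prototypes cannot be improved, even with arbitrary activations and larger prototypes of bounded size. Third, we show that $n$ is the least prototype size giving universality when $d\ge2$.

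## 2 Preliminaries

### 2.1 Optimal Transport Geometry

Put $D=nd$. We write a cloud as $X=(x_1,\dots,x_n)\in\mathbb R^D$, with Euclidean norm $|X|$. The space $\mathcal X_d^n$ consists of such clouds up to reordering, and $\mathcal B_R$ is its subset $|X|\le R$.

**Wasserstein discrepancy.** For a cloud $Q$ of size $N$, set

$$
\mathcal W(X,Q)=\min_{\mathbf T}\sum_{a,b}T_{ab}\|x_a-q_b\|^2,
$$

where $\mathbf T$ is nonnegative with row sums $1/n$ and column sums $1/N$. For equal sizes, Birkhoff's theorem gives

$$
\rho(X,Y):=\sqrt{n\,\mathcal W(X,Y)}=\min_{\tau\in S_n}|X-\tau Y| .
$$

We use $\rho$ as the metric on $\mathcal X_d^n$.

### 2.2 Moduli of Continuity

A ***modulus*** is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We write $f\in\mathrm{Lip}_\omega(\mathcal X)$ if $|f(X)-f(Y)|\le\omega(\rho(X,Y))$ on $\mathcal X$. Every continuous function on a compact set admits a modulus.

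## 3 Model & Complexity

**Readouts.** We call (1) a ***sigmoid readout***. More generally, an ***additive readout*** is a function

$$
g(X)=\sum_{j=1}^M\phi_j\big(\mathcal W(X,Q_j)\big) \tag{2}
$$

with arbitrary continuous ***profiles*** $\phi_j:\mathbb R\to\mathbb R$.

**Two costs.** Several units of (1) may share a prototype. We write $m$ for the number of units and $M$ for the number of distinct prototypes. One evaluation takes $M$ transport computations and $m$ sigmoids.

**Scope.** The experiments of Chen et al. feed all the discrepancies to a multilayer perceptron (MLP). A sigmoid MLP with one hidden layer contains (1), so it inherits our upper bound. Our negative results concern additive readouts, and do not extend to MLPs that mix several discrepancies in one unit.

## 4 Theoretical Analysis

### 4.1 Universality with Rates

**Theorem 1.** *Let $n,d\ge1$ and $R>0$. There is $C=C(n,d,R)$ with the following property. For every compact $\mathcal X\subset\mathcal B_R$, every modulus $\omega$, every $f\in\mathrm{Lip}_\omega(\mathcal X)$ and every $\varepsilon\in(0,1]$, some sigmoid readout $g$ with prototypes of size $n$ satisfies*

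$$
\|f-g\|_{\infty,\mathcal X}\le\omega(\varepsilon),\qquad M\le C\varepsilon^{-(nd-1)},\qquad m\le C\varepsilon^{-nd}.
$$

*Proof:* See Appendix A.1. We cover the domain by balls that shrink near clouds with repeated points. About $r^{d-D}$ balls have radius $r$, and each needs about $(r/\varepsilon)^{D-1}$ prototypes. For $d\ge2$, the sum over dyadic $r$ converges.

**Implications.** Letting $\varepsilon\to0$ recovers the universality of $\mathcal W$ by a constructive proof. Placing a prototype at every point of an $\varepsilon$-net of $\mathcal B_R$ would take order $\varepsilon^{-nd}$ transport computations. Theorem 1 saves a factor $1/\varepsilon$ over this count.

### 4.2 Optimality

**Theorem 2.** *Let $N\ge1$. There is $c=c(n,d,N,R)>0$ such that the following hold for every modulus $\omega$, every $0<\varepsilon\le c$, and prototypes of sizes at most $N$.*

*i) Some $f\in\mathrm{Lip}_\omega(\mathcal B_R)$ satisfies $\|f-g\|_\infty>\omega(\varepsilon)/6$ for every additive readout $g$ with $M\le c\,\varepsilon^{-(nd-1)}$.*

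*ii) Some $f\in\mathrm{Lip}_\omega(\mathcal B_R)$ satisfies the same inequality for every sigmoid readout with $m\le c\,\varepsilon^{-nd}/\log(1/\varepsilon)$. This remains true for units $\sigma(\lambda_j\mathcal W(\cdot,Q_j)+\beta_j)$ with free $\lambda_j\in\mathbb R$.*

*Proof:* See Appendix A.2. Whatever its profile, one prototype contributes only $O(k)$ parameters to the moments of $g$ of degree at most $k$. There are order $k^D$ such moments.

**Implications.** Let $nd\ge2$ and $N\ge n$. By concavity of $\omega$, Theorems 1 and 2 give, for large $M$,

$$
\sup_{f\in\mathrm{Lip}_\omega(\mathcal B_R)}\ \inf_{g\text{ with }M\text{ prototypes}}\|f-g\|_\infty\ \asymp\ \omega\big(M^{-1/(nd-1)}\big).
$$

This holds for both (1) and (2). Learning the activations therefore does not improve the order of the error.

### 4.3 Prototype Size

Small prototypes make transport cheaper. However, using more of them does not compensate for their size.

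**Theorem 3.** *Let $n,d\ge2$, and let $\mathcal X\subset\mathcal X_d^n$ be compact with nonempty interior. Additive readouts whose prototypes all have fewer than $n$ points **are not dense** in $\mathcal C(\mathcal X)$.*

*Proof:* See Appendix A.3. A dimension count yields one polynomial that is orthogonal, on a small cube, to all such readouts.

The condition $d\ge2$ cannot simply be dropped. For $d=1$ and $n=2$, one-point prototypes with polynomial profiles generate all polynomials in the mean and second moment, and these two numbers determine the cloud.

## 5 Related Work

**Related Work on Point Cloud Readouts.** The closest result is Theorem 1 of Chen et al. (2020). Up to squared norms and scaling, $\mathcal W(\cdot,Q)$ is a max filter for $S_n$ (Cahill et al. 2022). Generic banks of $2D$ max filters are injective and bi-Lipschitz (Cahill et al. 2022; Balan and Tsoukanis 2023). Siegel et al. (2026) compose them with deep ReLU networks to obtain Hölder rates. Hong et al. (2026) recover Lipschitz functions through minima and maxima of distances to reference points, including point clouds. Both approaches depend on nonlinear interactions between distances. Cahill et al. (2026) study linear spans of max filters for planar rotations, sign changes and reflection groups. We know of no earlier rate for (1).

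**Related Work on Ridge and Radial Functions.** On Euclidean domains, Maiorov (1999, 2003) found the $L^2$ rate $M^{-s/(D-1)}$ for ridge and radial approximation of Sobolev classes of smoothness $s$. Gordon et al. (2002) treated ridge functions in the uniform norm, and Geuchen et al. (2024) treated multivariate ridge functions. Theorem 2(i) follows Maiorov's strategy of counting the signs of polynomial moments. Our addition is a moment formula that accounts for the changing transport plan. Theorem 2(ii) adapts the lattice argument of Bartlett and Williamson (1996) and Maiorov and Meir (2000).

Mhaskar (1996) obtained the Euclidean rate $m^{-s/D}$ by taking finite differences in network parameters, an idea we use in Lemmas 2 and 4. Our cutoff uses polynomial amplification as in Diakonikolas et al. (2010), and our cover is of Whitney type. The count behind Theorem 3 is inspired by the elimination argument of Zeilberger (1990).

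## 6 Conclusion

We determined the order of the number of prototypes needed by the universal class of OT-GNN, and the least prototype size it allows when $d\ge2$. A logarithmic gap remains in the number of units. Our constants depend on $n$ and $d$, and we do not bound the weights $\alpha_j$.

## Appendix A: Theoretical Results

**Notation.** The constants $c,C>0$ may change between occurrences. They depend only on $n,d,R$, and also on $N$ in A.2. Degrees are total degrees. We use the following classical results.

- **Jackson** (Timan 1963). On a fixed box, a 1-Lipschitz function is within $C/k$ of a polynomial of degree at most $k$. If all derivatives up to order $s$ are bounded by $1$, the error is at most $C_sk^{-s}$.
- **Bernstein** (Timan 1963; Trefethen 2013). A polynomial $p$ of degree $L$ bounded by $1$ on $[-1,1]$ satisfies $|p(\cos\zeta)|\le e^{L|\operatorname{Im}\zeta|}$. A function holomorphic and bounded by $1$ on $\{\cos\zeta:|\operatorname{Im}\zeta|<b\}$ is within $C_be^{-bK}$, on $[-1,1]$, of a polynomial of degree at most $K$.
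- **Warren** (1968). If $S\ge v$, then $S$ real polynomials of degree at most $\Delta$ in $v$ variables realize at most $(4e\Delta S/v)^v$ sign vectors in $\{\pm1\}^S$.

### A.1 Proof of Theorem 1

We first prove four lemmas. The main one is Lemma 2.

**Lemma 1 (cutoff).** *For $T\ge10$ and an integer $J\ge1$, there is a real polynomial $\chi$ of degree at most $CJT$ such that*

$$
0\le\chi\le1\text{ on }[0,T^2],\qquad \chi\ge1-e^{-J}\text{ on }[0,4],\qquad \chi\le e^{-J}\text{ on }[9,T^2].
$$

*Moreover, $|\chi(s)|\le e^{CJ\theta}$ if $0<\theta\le1$ and $s\in\mathbb C$ is within $\theta^2$ of $[0,25]$.*

*Proof:* Take the even function equal to $7/8$ for $|t|\le2$, equal to $1/8$ for $|t|\ge3$, and linear in between. By Jackson's theorem and symmetrization, an even polynomial $u$ of degree at most $CT$ approximates it within $1/8$ on $[-T,T]$. Define

$$
\chi(t^2)=\sum_{l=4J}^{8J}\binom{8J}{l}u(t)^l(1-u(t))^{8J-l}.
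$$

Hoeffding's inequality gives the real bounds.

If $|s-t_0^2|\le\theta^2$ with $t_0\in[0,5]$, then one square root $t$ of $s$ satisfies $|t-t_0|\le\theta$. Since $\arccos$ is 2-Lipschitz on the disc of radius $0.6$, we have $|\operatorname{Im}\arccos(t/T)|\le2\theta/T$. Bernstein's inequality gives the complex bound. $\square$

Let $E\subset\mathbb R^D$ be a subspace of dimension $\kappa$. Choose orthonormal coordinates whose first $\kappa$ axes span $E$, and write $y_E=(y_1,\dots,y_\kappa)$. For a function $P$ on $\mathbb R^{\kappa+1}$, put $P^*(y)=P(y_E,|y|^2)$. Let $\mathcal K=[-5,5]^\kappa\times[0,25]$.

**Lemma 2 (localization).** *Let $T\ge10$ and $k\ge1$. Let $P$ be a polynomial of degree at most $k$ with $|P|\le1$ on $\mathcal K$. There are at most $Ck^{D-1}$ points $q_j\in E$, with $|q_j|\le1/\log T$, and polynomials $p_j$ of degree at most $CkT\log T$, such that the following hold for $G(y)=\sum_jp_j(|y-q_j|^2)$:*

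*(a) $|G-P^*|\le2^{1-k}$ for $|y|\le2$, and $|G|\le|P^*|+2^{-k}$ for $|y|\le5$;*

*(b) $\sum_j\max_{4\le t\le T}|p_j(t^2)|\le2^{-k}$;*

*(c) $|p_j|\le T^{Ck}$ on $[0,T^2]$ for each $j$.*

Property (b) involves no cancellation between terms, so it is unaffected by changes of matching.

*Proof:* Put $\Lambda=\lceil A\log T\rceil$, where $A\ge1$ is fixed at the end. Until then, constants do not depend on $A$. Take $\chi$ from Lemma 1 with $J=\Lambda k$. Let $U\subset\mathbb C$ be the closed $\Lambda^{-2}$-neighborhood of $[0,25]$. It is convex, and $|\chi|\le C^k$ on it.

**1. Taylor coefficients.** Expanding in products of Chebyshev polynomials shows that the absolute coefficients of $P$ sum to at most $C^k$. If $\kappa=D$, substitute $y_D^2=|y|^2-\sum_{i<D}y_i^2$ repeatedly. In all cases we obtain

$$
P^*(y)=\sum_\mu y^\mu a_\mu(|y|^2),
$$

over multi-indices with $|\mu|\le k$, $\mu_D\le1$, and $\mu_i=0$ for $i>\kappa$. There are at most $C^k$ terms. Each polynomial $a_\mu$ has degree at most $k$ and absolute coefficient sum at most $C^k$.

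Let $Iu(s)=\int_9^su$, and define

$$
\Phi_\mu=\mu!\,(-2)^{-|\mu|}\,I^{|\mu|}(\chi a_\mu).
$$

We have $\mu!\le|\mu|!$. Also, $|I^lu(s)|$ is at most $|s-9|^l/l!$ times the maximum of $|u|$ on the segment from $9$ to $s$. Hence

$$
|\Phi_\mu|\le
\begin{cases}
C^k&\text{on }U,\\
(CT^4)^k&\text{on }[0,T^2],\\
(CT^4e^{-\Lambda})^k&\text{on }[9,T^2].
\end{cases}\tag{3}
$$

Fix $\mu$ and $|y|\le5$, and set

$$
\Psi(q)=\Phi_\mu\Big(|y|^2-2\sum_{i\le\kappa}y_iq_i\Big),\qquad q\in\mathbb C^\kappa .
$$

The coefficient of $q^\mu$ in $\Psi$ is $y^\mu(\chi a_\mu)(|y|^2)$. By (3), $|\Psi|\le C^k$ on the polydisc of radius $\delta=1/(10D\Lambda^2)$.

**2. Extracting the coefficient.** Let $0<h\le\delta/2$ and $\kappa'=\min(\kappa,D-1)$. Define

$$
\Gamma'=\{0,\tfrac{h}{2k},\tfrac{2h}{2k},\dots,h\}^{\kappa'},\qquad
\Gamma=\begin{cases}\Gamma'&\text{if }\kappa<D,\\ \Gamma'\times\{0,h^{2k}\}&\text{if }\kappa=D.\end{cases}
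$$

The points $q_j$ of the lemma are the elements of $\Gamma\subset E$. There are at most $2(2k+1)^{D-1}$ of them.

Let $q'$ denote the first $\kappa'$ variables. If $\mu_D=0$, let $\Psi_0=\Psi_1$ be $\Psi$ with the remaining variable, if any, set to zero. If $\mu_D=1$, put

$$
\Psi_0(q')=\partial_D\Psi(q',0),\qquad \Psi_1(q')=h^{-2k}\big(\Psi(q',h^{2k})-\Psi(q',0)\big).
$$

Cauchy's estimates give $|\Psi_0|\le C^k/\delta$ and $|\Psi_1-\Psi_0|\le C^k\delta^{-2}h^{2k}$ on the polydisc.

Let $\Theta$ be the Taylor polynomial of $\Psi_0$ of degree $2k$ at $0$. For $q'\in\Gamma'$, apply Cauchy's estimates to $\zeta\mapsto\Psi_0(\zeta q')$ on $|\zeta|\le\delta/h$. This gives $|\Psi_0(q')-\Theta(q')|\le C^k\delta^{-1}(h/\delta)^{2k+1}$. Therefore

$$
|\Psi_1-\Theta|\le C^k\delta^{-4k}h^{2k}\quad\text{on }\Gamma'.
$$

The Lagrange basis on $\{0,1/K,\dots,1\}$ consists of the polynomials $\prod_{i\ne l}(Kt-i)/(l-i)$. Their absolute coefficients total at most

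$$
\sum_{l=0}^K\frac{(2K)^K}{l!\,(K-l)!}\le(4e)^K .
$$

Take $K=2k$. The coefficient of $\prod_{i\le\kappa'}q_i^{\mu_i}$ in the tensor interpolant on $\Gamma'$ is thus a linear functional of the data with $\ell^1$ norm at most $C^kh^{-k}$. Interpolation reproduces $\Theta$. Applying the functional to $\Psi_1$ gives real weights $c_{\mu j}$, independent of $y$, with

$$
\sum_j|c_{\mu j}|\le C^kh^{-3k},\qquad
\Big|\sum_jc_{\mu j}\Psi(q_j)-y^\mu(\chi a_\mu)(|y|^2)\Big|\le(Ch/\delta^4)^k .
$$

Choose $h=c\,\delta^4$, with $c$ so small that these errors sum over $\mu$ to at most $2^{-k}$. Then $h^{-3}\le C\Lambda^{24}$ and $|q_j|\le1/\Lambda$.

**3. The profiles.** Set $p_j(s)=\sum_\mu c_{\mu j}\Phi_\mu(s-|q_j|^2)$. Since $|y-q_j|^2-|q_j|^2=|y|^2-2\langle y,q_j\rangle$, we get

$$
|G(y)-\chi(|y|^2)P^*(y)|\le2^{-k}\qquad\text{for }|y|\le5 .
$$

This proves (a).

For $4\le t\le T$, the number $t^2-|q_j|^2$ lies in $[9,T^2]$. By (3), the sum in (b) is at most $(C\Lambda^{24}T^4e^{-\Lambda})^k$. Fix $A$ so large that this is at most $2^{-k}$ for all $T\ge10$.

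For $s\in[0,T^2]$, we have $s-|q_j|^2\in U\cup[0,T^2]$. So $|p_j(s)|\le(C\Lambda^{24}T^4)^k$, which gives (c). Finally, $\deg p_j\le C\Lambda kT+2k$. $\square$

For a cloud $X$ with $n\ge2$, let $\gamma(X)=\min_{a\ne b}\|x_a-x_b\|$. This function is 2-Lipschitz for $\rho$. Let $\operatorname{sep}(X)$ be the least *nonzero* distance between its points, or $\infty$ if they all coincide.

**Lemma 3 (cover).** *Let $n\ge2$, and let $\varepsilon\le1$ be a power of two. There are finitely many $Z_i\in\mathcal B_1$ and powers of two $r_i\in[c\varepsilon,1]$ such that:*

*(a) the balls $\{\rho(\cdot,Z_i)\le r_i\}$ cover $\mathcal B_1$;*

*(b) $\operatorname{sep}(Z_i)\ge100r_i$, and the points of $Z_i$ are distinct if $r_i>\varepsilon$;*

*(c) at most $Cr^{d-D}$ indices have $r_i=r$;*

*(d) each enlarged ball $V_i=\{X\in\mathcal X_d^n:\rho(X,Z_i)\le5r_i\}$ meets at most $C$ others.*

*Proof:* Fix a power of two $\xi\le1/(202\sqrt n)$. For powers of two $r$, put

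$$
\mathcal A_r=\begin{cases}
\{Z\in\mathcal B_1:100r\le\gamma(Z)<200r\}&\text{if }\varepsilon<r\le1,\\
\{Z\in\mathcal B_1:\gamma(Z)\le201\varepsilon,\ \operatorname{sep}(Z)\ge100r\}&\text{if }\xi^{n^2}\varepsilon\le r\le\varepsilon.
\end{cases}
$$

Take as centers of radius $r$ a maximal $r/2$-separated subset of $\mathcal A_r$ for $\rho$. Then (b) holds.

For (a), it suffices to place each $X\in\mathcal B_1$ within $r/2$ of a point of some $\mathcal A_r$. If $\gamma(X)\ge200\varepsilon$, then $X$ itself belongs to some $\mathcal A_r$. Otherwise, consider the disjoint intervals

$$
\big(r/(2\sqrt n),\,101r\big],\qquad r=\xi^t\varepsilon,\quad t=0,\dots,n^2 .
$$

One of them contains no pairwise distance of $X$. For that $r$, the relation $\|x_a-x_b\|\le r/(2\sqrt n)$ is an equivalence relation. Replace each point by the mean of its class. The resulting cloud $Z$ satisfies

$$
|Z|\le|X|,\qquad |Z-X|\le r/2,\qquad \operatorname{sep}(Z)\ge100r,\qquad\gamma(Z)\le201\varepsilon .
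$$

Hence $Z\in\mathcal A_r$.

The centers of radius $r$ lie in the unit ball, within $Cr$ of the union of the subspaces $\{x_a=x_b\}$. These subspaces have codimension $d$, so comparing volumes proves (c).

Every $X\in V_i$ satisfies $cr_i\le\gamma(X)+\varepsilon\le Cr_i$. Thus intersecting enlarged balls have comparable radii. Comparing volumes at each of these boundedly many radii proves (d). $\square$

**Lemma 4 (sigmoids).** *Let $t_0>0$ and $L\ge1$. Suppose a polynomial $p$ has degree at most $L$ and $|p|\le e^L$ on $[0,t_0]$. Then $p$ is within $e^{-L}$, on this interval, of a linear combination of at most $C(t_0)L$ functions $\sigma(t+\beta)$.*

*Proof:* Constants here depend on $t_0$. The function $\sigma^{-1}(w)=\log(w/(1-w))$ is holomorphic and bounded inside a fixed ellipse with foci $1/2$ and $\sigma(t_0)$. Bernstein's first estimate bounds $p\circ\sigma^{-1}$ by $e^{CL}$ there. His second estimate then approximates $p(t)$ within $e^{-L}/2$ by a real polynomial in $\sigma(t)$ of degree $K\le CL$.

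Since $\sigma'=\sigma-\sigma^2$, the derivative $\sigma^{(l)}$ is a polynomial in $\sigma$ of exact degree $l+1$. The approximant is therefore a combination of $1,\sigma,\sigma',\dots,\sigma^{(K-1)}$. As $h\to0$, these derivatives are uniform limits of finite differences of the same $K$ translates $\sigma(t+lh)$, $0\le l<K$. The constant $1$ is the uniform limit of $\sigma(t+\beta)$ as $\beta\to\infty$. $\square$

We now prove the theorem.

**1. Reduction to Lipschitz targets.** Put $\lambda=\omega(\varepsilon)/\varepsilon$. Concavity and monotonicity give $\omega(t)\le\omega(\varepsilon)+\lambda t$. Hence the McShane envelope

$$
\tilde f(X)=\tfrac12\omega(\varepsilon)+\min_{Y\in\mathcal X}\big(f(Y)+\lambda\rho(X,Y)\big)
$$

is within $\omega(\varepsilon)/2$ of $f$ on $\mathcal X$. It is $\lambda$-Lipschitz on all of $\mathcal X_d^n$.

One unit approximates any constant arbitrarily well, and we may shrink $\varepsilon$ by a constant factor. So it suffices to approximate a 1-Lipschitz function $f$ with $f(0)=0$ within $C\varepsilon$ on $\mathcal B_R$, when $\varepsilon$ is a power of two.

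Steps 2–6 use polynomial profiles. That class is invariant under dilations, so there we take $R=1$. In Steps 2–5 we assume $n,d\ge2$.

**2. Local geometry.** Suppose $\operatorname{sep}(Z)\ge100r$, and define the subspace

$$
E(Z)=\{X\in\mathbb R^D:\ x_a=x_b\text{ whenever }z_a=z_b\}.
$$

A permutation that fixes $Z$ fixes $E(Z)$ pointwise. Any other permutation moves $Z$ by at least $100r$. By the triangle inequality,

$$
\rho(X,Q)=|X-Q|\quad\text{if }|X-Z|\le20r,\ Q\in E(Z),\ |Q-Z|\le r. \tag{4}
$$

**3. A partition of unity.** Order the balls of Lemma 3 so that $r_1\ge r_2\ge\cdots$. Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Put

$$
\eta_i=\eta\big(\rho(\cdot,Z_i)^2/r_i^2\big),\qquad\psi_i=\eta_i\prod_{l<i}(1-\eta_l).
$$

Then $\sum_i\psi_i=1$ on $\mathcal B_1$.

Fix $i$, and write $Z=Z_i$, $r=r_i$, $E=E(Z)$. Let $X=Z+ry$ with $|y|\le5$. By (4), $\eta_i(X)=\eta(|y|^2)$. Only indices $l<i$ with $V_l\cap V_i\ne\emptyset$ affect $\psi_i(X)$, and there are at most $C$ of them.

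For such an $l$, order the points of $Z_l$ so that $|Z_l-Z|\le10r_l$. If two points of $Z$ coincide, the corresponding points of $Z_l$ are within $20r_l<\operatorname{sep}(Z_l)$, so they coincide too. Thus $Z_l\in E$. Put $v=(Z-Z_l)/r_l\in E$ and $t=r/r_l$, so that $|v|\le10$ and $t\le1$. Applying (4) at $Z_l$ gives

$$
\rho(X,Z_l)^2/r_l^2=|v|^2+2t\langle v,y_E\rangle+t^2|y|^2 .
$$

This is affine in $(y_E,|y|^2)$ with bounded coefficients. Consequently,

$$
\psi_i(Z+ry)=u_i(y_E,|y|^2)\qquad\text{for }|y|\le5,
$$

where $u_i$ is smooth on $\mathbb R^{\kappa+1}$. Its derivatives of each order are bounded independently of $i$ and $\varepsilon$.

**4. Approximating the pieces.** Let $F_i=\psi_if$ if $r_i>\varepsilon$, and $F_i=\psi_if(Z_i)$ otherwise. Then $|f-\sum_iF_i|\le2\varepsilon$ on $\mathcal B_1$. Set

$$
k_i=\big\lceil r_i/\varepsilon+\varepsilon^{-1/(2D)}\big\rceil,\qquad T_i=10/r_i .
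$$

Keep the notation of Step 3. Jackson's theorem approximates $u_i$ on $\mathcal K$ within $Ck_i^{-2D}\le C\varepsilon$ by a polynomial of degree at most $k_i$.

If $r>\varepsilon$, then $E=\mathbb R^D$. In this case Jackson's theorem also approximates the $r$-Lipschitz function $y\mapsto f(Z+ry)$ on $[-5,5]^D$ within $Cr/k_i\le C\varepsilon$. This function is bounded by $C$ there.

In either case, multiplication gives a polynomial $P$ of degree at most $2k_i$, bounded by $C$ on $\mathcal K$, with

$$
|P^*(y)-F_i(Z+ry)|\le C\varepsilon\qquad\text{for }|y|\le5.
$$

Apply Lemma 2 to $P/C$ with parameters $2k_i$ and $T_i$, and multiply the profiles by $C$. Define

$$
Q_{ij}=Z+rq_j,\qquad G_i(X)=\sum_jp_j\big(\rho(X,Q_{ij})^2/r^2\big).
$$

If $X\in V_i$, order its points so that $X=Z+ry$ with $|y|\le5$. By (4), $\rho(X,Q_{ij})=r|y-q_j|$. Since $F_i$ vanishes for $2\le|y|\le5$, Lemma 2(a) gives $|G_i(X)-F_i(X)|\le C(\varepsilon+2^{-k_i})$.

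If $X\in\mathcal B_1\setminus V_i$, then $F_i(X)=0$ and $4r\le\rho(X,Q_{ij})\le3\le T_ir$. Lemma 2(b) gives $|G_i(X)|\le C2^{-k_i}$.

Each $X$ lies in at most $C$ enlarged balls, and there are at most $C\varepsilon^{-D}$ balls. Therefore

$$
\Big\|f-\sum_iG_i\Big\|_{\infty,\mathcal B_1}\le C\varepsilon+C\varepsilon^{-D}\,2^{-\varepsilon^{-1/(2D)}}\le C\varepsilon .
$$

**5. Counting.** Sum over powers of two $r\in[c\varepsilon,1]$, using Lemma 3(c) and $D>d\ge2$. The number of prototypes is at most

$$
C\sum_ik_i^{D-1}\le C\varepsilon^{1-D}\sum_rr^{d-1}+C\varepsilon^{d-D-1/2}\le C\varepsilon^{1-D}.
$$

Put $L_i=k_iT_i\log T_i$. As a polynomial in $\rho^2$, each profile of $G_i$ has degree at most $CL_i$. By Lemma 2(c), it is bounded by $e^{CL_i}$ on $[0,100]$. Moreover,

$$
\sum_ik_i^{D-1}L_i\le C\varepsilon^{-D}\sum_rr^{d-1}\log\frac{10}r+C\varepsilon^{d-D-3/2}\log\frac{10}\varepsilon\le C\varepsilon^{-D}. \tag{5}
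$$

**6. The cases $n=1$ and $d=1$.** Here one cluster suffices. If $n=1$, take $Z=0$ and $T=10$. If $d=1<n$, fix a strictly increasing vector $Z$ with $|Z|\le1$. Choose a constant $T\ge10$ so that every vector within $1/\log T$ of $Z$ is increasing, and list each input in nondecreasing order.

In both cases $\rho(X,Z+q)=|X-Z-q|$ for $|q|\le1/\log T$, and $|X-Z|\le2$ on $\mathcal B_1$. Apply Lemma 2 with $E=\mathbb R^D$ and $k=\lceil1/\varepsilon\rceil$ to a Jackson approximant of $f(Z+\cdot)$, normalized as in Step 4. The error is at most $C\varepsilon$. The conclusions of Step 5 hold with $L=kT\log T$.

**7. Passing to sigmoids.** Dilate back to $\mathcal B_R$. The profiles become polynomials in $\mathcal W$. They obey the bounds of Step 5 on $[0,100R^2/n]$, which contains every value of $\mathcal W$ that occurs. Lemma 4 replaces each profile of $G_i$ by at most $CL_i$ sigmoids on the same prototype, with error at most $e^{-L_i}$.

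By (5), this uses at most $C\varepsilon^{-D}$ units. The added error is at most $C\varepsilon^{1-D}\exp(-\varepsilon^{-1/(2D)})\le C\varepsilon$. $\square$

### A.2 Proof of Theorem 2

Fix a closed axis-parallel cube $\Omega\subset\mathbb R^D$ of side at most $1$, contained in the domain, on which $\rho(X,Y)=|X-Y|$. Any sufficiently small cube around an interior cloud with distinct points will do.

**Lemma 5 (moments).** *There are a finite set $\mathcal F$, an integer $B$, and a map $z$ from ordered clouds of size at most $N$ to $\mathbb R^B$, semialgebraic for each size, with the following property. For each polynomial $P$ of degree at most $k$, there are polynomials $A_{P,F,l}$ of degree at most $k+1$, depending linearly on $P$, such that*

$$
\int_\Omega P(X)\,\phi(\mathcal W(X,Q))\,dX=\sum_{F\in\mathcal F}\sum_{l=0}^kA_{P,F,l}(z(Q))\,I_{F,l}(Q,\phi) \tag{6}
$$

*for all $Q$ and all continuous $\phi$. The numbers $I_{F,l}(Q,\phi)$ do not depend on $P$.*

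*Proof:* For each size of $Q$, the polytope of couplings is fixed. Order its vertices. The cost of a vertex $\mathbf T$ has the form

$$
w_{\mathbf T}(X)=\tfrac1n|X-Y_{\mathbf T}|^2+c_{\mathbf T},
$$

where $Y_{\mathbf T}$ and $c_{\mathbf T}$ are polynomial in $Q$. We have $\mathcal W(\cdot,Q)=\min_{\mathbf T}w_{\mathbf T}$.

The differences $w_{\mathbf T}-w_{\mathbf T'}$ are affine in $X$. So the cell $\{X\in\Omega:w_{\mathbf T}\le w_{\mathbf T'}\text{ for all }\mathbf T'\}$ is a polytope. Keep it if it has nonempty interior and no earlier vertex has the same cost function. The kept cells partition $\Omega$ up to null sets.

Consider the nonempty faces of each kept cell, including the cell itself. Label a face by the size of $Q$, the vertex $\mathbf T$, and the set of defining inequalities that are equalities throughout the face. These labels lie in a finite set $\mathcal F$ independent of $Q$. For each face $F$, let $z(Q)$ record:

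- whether $F$ is a whole cell, as $1$ or $0$;
- the point $Y_F$ of its affine hull nearest to $Y_{\mathbf T}$;
- the orthogonal projection $\Pi_F$ onto its direction space;
- for each facet $F'$ of $F$, labelled in the same cell, the outer unit normal $\nu_{FF'}$ within that direction space.

Entries for absent labels and other pairs are zero, as are integrals over absent faces. All entries are defined by first-order formulas over the reals. Hence $z$ is semialgebraic by the Tarski–Seidenberg theorem.

Put $\phi_0=\phi$ and $\phi_{l+1}(t)=\frac n2\int_0^t\phi_l$. Below, these functions are evaluated at $\mathcal W(X,Q)$. On a face $F$, the tangential gradient of $\phi_{l+1}$ is $(X-Y_F)\phi_l$. The divergence theorem for $P\phi_{l+1}$ on $F$ gives the vector identity

$$
\int_FXP\phi_l=Y_F\int_FP\phi_l-\Pi_F\int_F\phi_{l+1}\nabla P+\sum_{F'}\nu_{FF'}\int_{F'}P\phi_{l+1}. \tag{7}
$$

Each face carries its own Lebesgue measure. For a zero-dimensional face we use counting measure, and (7) is immediate.

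Define $I_{F,l}=\int_F\phi_l$. Each use of (7) lowers the degree of a monomial integrand and raises $l$ by at most one. Its coefficients are fixed linear functions of $z(Q)$. Fix an order of reduction for each monomial. After at most $k$ rounds, only the $I_{F,l}$ with $l\le k$ remain, with coefficients of degree at most $k$ in $z(Q)$.

Multiply by the whole-cell indicators, sum over the labels, and extend linearly in $P$. This gives (6). $\square$

**1. Hard targets.** Let $X_1,\dots,X_S$ be the points of $2\varepsilon\mathbb Z^D$ in the cube concentric with $\Omega$ and of half its side. For small $\varepsilon$, we have $c\varepsilon^{-D}\le S\le\varepsilon^{-D}$. For $s\in\{\pm1\}^S$, put

$$
f_s=\frac{\omega(\varepsilon)}2\sum_is_i\Big(1-\frac{\rho(\cdot,X_i)}\varepsilon\Big)_+ .
$$

At most one summand is nonzero at any cloud. So, by concavity and monotonicity of $\omega$,

$$
|f_s(X)-f_s(Y)|\le\omega(\varepsilon)\min\{1,\rho(X,Y)/\varepsilon\}\le\omega(\rho(X,Y)).
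$$

**2. Prototypes.** For odd $L$, the function $u(t)=(\sin(L\arcsin t)/t)^2$ is a polynomial of degree $2L-2$. It satisfies $0\le u(t)\le t^{-2}$ on $[-1,1]$, and $u(t)\ge4L^2/\pi^2$ for $|t|\le1/L$.

Let $K_i$ be the probability density on $\Omega$ proportional to $\prod_{a=1}^Du((X-X_i)_a)$. Under $K_i$, each coordinate of $X-X_i$ exceeds $\varepsilon/(2\sqrt D)$ in absolute value with probability at most $C/(L\varepsilon)$. Take $L$ of order $1/\varepsilon$ with a large constant. Then $K_i$ is a polynomial of degree $k\le C/\varepsilon$, and it has mass at least $0.9$ within $\varepsilon/2$ of $X_i$. Thus

$$
s_i\int_\Omega K_if_s\ge\Big(\frac{0.9}4-\frac{0.1}2\Big)\omega(\varepsilon)>\frac{\omega(\varepsilon)}6 .
$$

If $\|f_s-g\|_\infty\le\omega(\varepsilon)/6$, the vector $(\int_\Omega K_ig)_i$ therefore has sign vector $s$.

Now apply (6) to each term of an additive readout with $M$ prototypes, padding with zero profiles if necessary. For each prototype, treat as independent variables the numbers $I_{F,l}$ and the powers $z_a^t$ with $a\le B$ and $1\le t\le k+1$. Each relevant monomial in $z$ is a product of at most $B$ of these variables.

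Hence the integrals $\int_\Omega K_ig$ are fixed polynomials of degree at most $B+1$ in $v\le CM/\varepsilon$ variables. If $M\le c\varepsilon^{1-D}$ with $c$ small, then $v/S$ is small enough that

$$
\big(4e(B+1)S/v\big)^v<2^S .
$$

By Warren's theorem, some $s$ is never realized. Its target $f_s$ proves (i).

**3. Units.** If $\|f_s-g\|_\infty\le\omega(\varepsilon)/6$, then $(g(X_i))_i$ also has sign vector $s$. We count these vectors.

For one prototype, at most $C$ affine comparisons $w_{\mathbf T}\le w_{\mathbf T'}$ determine the first optimal vertex at every $X_i$. By Sauer's lemma, an affine inequality selects one of at most $(S+1)^{D+1}$ subsets of these points. So there are at most $\varepsilon^{-Cm}$ choices of sizes and first optimal vertices for all $m$ units. Fix one choice.

Write $X_i=2\varepsilon\mathbf n_i$, with $\mathbf n_i\in\mathbb Z^D$ and $|\mathbf n_i|\le C/\varepsilon$. The argument of a unit at $X_i$ is

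$$
a|\mathbf n_i|^2+\langle b,\mathbf n_i\rangle+a',
$$

where $(a,b,a')$ depends only on the unit and the vertex. Take as variables the $\alpha_j$ and all the numbers $e^{-a},e^{\pm b_1},\dots,e^{\pm b_D},e^{-a'}$. Each sigmoid then equals $1/(1+H)$, where $H$ is a monomial of degree at most $C\varepsilon^{-2}$.

After clearing these positive denominators, $g(X_i)$ has the sign of a polynomial of degree at most $Cm\varepsilon^{-2}$ in $Cm$ variables. Suppose $m\le c\varepsilon^{-D}/\log(1/\varepsilon)$ with $c$ small, so that $Cm\le S$. Warren's theorem bounds the total number of sign vectors by

$$
\varepsilon^{-Cm}(C\varepsilon^{-2}S)^{Cm}\le\varepsilon^{-C'm}<2^S .
$$

This proves (ii). $\square$

### A.3 Proof of Theorem 3

Choose $\Omega$ inside $\mathcal X$ as in A.2, and apply Lemma 5 with $N=n-1$. Let $\mathcal Z\subset\mathbb R^B$ be the image of $z$.

Semialgebraic maps do not increase dimension, and a semialgebraic set has the same dimension as its Zariski closure (Bochnak et al. 1998, §2.8). The Zariski closure of $\mathcal Z$ thus has dimension at most $Nd=D-d$. The affine Hilbert function of a variety of dimension $t$ is $O(k^t)$ (Cox et al. 2015, Chapter 9). So polynomials of degree at most $k+1$, restricted to $\mathcal Z$, form a space of dimension $O(k^{D-d})$.

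Consider the linear map

$$
P\longmapsto\big(A_{P,F,l}|_{\mathcal Z}\big)_{F\in\mathcal F,\ 0\le l\le k}
$$

on polynomials of degree at most $k$. Its domain has dimension $\binom{k+D}{D}$, while its rank is $O(k^{D-d+1})$. Since $d\ge2$, its kernel contains a nonzero $P$ for large $k$.

By (6), $\int_\Omega Pg=0$ for every additive readout $g$ whose prototypes have fewer than $n$ points. The cube $\Omega$ embeds isometrically in $\mathcal X$, so $P|_\Omega$ extends to some $f\in\mathcal C(\mathcal X)$. For every such $g$,

$$
0<\int_\Omega P^2=\int_\Omega P\,(f-g)\le\|f-g\|_{\infty,\mathcal X}\int_\Omega|P| .
$$

Hence $f$ is at positive distance from the whole class. $\square$
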